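# Curvature Cannot Replace Reach: The Sharp Range of the Proximal Parameter in Distributed Weakly-convex Optimization on Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the proximal parameters $\lambda$ for which a network can find a nearly stationary point of the Moreau envelope with dimension-free oracle complexity. The costs are $L$-Lipschitz and $\rho$-weakly-convex on $\mathbb R^n$. The constraint is a known compact submanifold with geodesic curvature at most $\kappa_g$ and reach at least $R$. We give an explicit threshold $\lambda_*$, which equals $\min\{1/\kappa_g,\sqrt2R\}/L$ for convex costs. For $\lambda<\lambda_*$, a stochastic subgradient method with restarts, which also samples off the manifold, reduces the expected squared stationarity measure at the rate $\mathcal O(1/\sqrt k)$ in the number of oracle calls, independently of $n$. For $\lambda>\lambda_*$, every randomized algorithm needs $e^{\Omega(n)}$ exact first-order oracle calls in the worst case. In particular, a curvature bound alone gives no dimension-free guarantee for any $\lambda>0$, even for convex costs on a closed curve. On such curves, two agents who know their own costs completely must exchange $e^{\Omega(n)}$ bits.

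**Keywords.** Distributed stochastic optimization, reach, Moreau envelope, oracle complexity, communication complexity.

## 1. Introduction

Convergence guarantees for optimization on manifolds depend on geometric constants, and it matters which constants are really needed. The curvature of an embedding is local and often has a closed form. The reach also measures how closely distant parts of the manifold approach each other, and it is much harder to compute.

We study the roles of these two quantities in the problem
$$\min_{X\in\mathcal M}\ f(X)=\frac1N\sum_{i=1}^N f_i(X),\tag{1}$$
where $\mathcal M\subset\mathbb R^n$ is a compact submanifold and agent $i$ has access to a weakly-convex cost $f_i$. Progress is measured by the distance from $X$ to its proximal points on $\mathcal M$ with parameter $\lambda$. A larger $\lambda$ compares $X$ with more distant competitors, so it gives a stronger certificate.

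Zhao, Wang, Lei and Chen [1] propose to replace the reach by the geodesic curvature bound $\kappa_g$. They state an $\mathcal O((1+\kappa_g)/\sqrt k)$ rate for $\lambda$ of order $1/(\rho+\kappa_gL)$, with no condition on the reach. We determine how far this replacement can be taken by any algorithm.

### 1.1 Literature Review

Davis and Drusvyatskiy [2] used the Moreau envelope as a potential for stochastic weakly-convex optimization. Their approach was extended to the Stiefel manifold in [3]. The closest upper bound to ours is that of Davis, Drusvyatskiy and Shi [4], which covers sets of reach $R$ when $1/\lambda>\rho+3L/R$. It does not distinguish curvature from reach.

For weakly-convex problems in Euclidean space, Li and Pan [5] proved that $\epsilon^{-4}$ is the optimal order of the oracle complexity, and Liu [6] treated parallel algorithms. These polynomial bounds concern the accuracy rather than the admissible range of $\lambda$. Kornowski and Shamir [7] obtained exponential lower bounds for near-stationarity of Lipschitz functions without weak convexity. We borrow their device of changing a function only inside a hidden cone of directions.

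On the geometric side, Aamari et al. [8] showed that the reach is attained either by curvature or by a bottleneck. Our two lower-bound constructions correspond to these cases. The factor $\sqrt2$ comes from Rankin's packing bound [9]: a ball of fixed radius below $\sqrt2R$ holds a bounded number of $2R$-separated points in every dimension, whereas a ball of radius above $\sqrt2R$ holds exponentially many.

Table 1 compares the results. The function $\Lambda$ is defined in (5).

**Table 1.** Ranges of the proximal parameter, with model errors set to zero.

| Source | Condition | Conclusion |
|---|---|---|
| [4] | $1/\lambda>\rho+3L/R$ | rate $\mathcal O(1/\sqrt k)$ |
| [1] | $1/\lambda>\max\{\rho+6\kappa_gL,\ 2\rho+4\kappa_gL\}$ | same order stated; see Section 5 |
| Proposition 1 | $1/\lambda>\max\{\rho+\kappa_gL,\ L/R\}$ | $\mathcal O(1/\sqrt k)$ without restarts |
| Theorem 1 | $1/\lambda>\max\{\rho+\kappa_gL,\ \Lambda(\sqrt2R)\}$ | $\mathcal O(1/\sqrt k)$ with restarts |
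| Theorem 2 | $1/\lambda<\max\{\rho+\kappa_gL,\ \Lambda(\sqrt2R)\}$ | $e^{\Omega(n)}$ oracle calls |

### 1.2 Main Contributions

First, we locate the exact threshold between dimension-free and exponential oracle complexity, for all $L,\rho,\kappa_g$ and $R$. Only the boundary value $\lambda=\lambda_*$ is left undecided. The upper bound counts oracle calls and treats computations on the known manifold as free.

Second, we prove an exponential communication lower bound that holds even when every agent knows its whole cost. When the reach determines $\lambda_*$, the threshold for communication among $N\ge2$ agents lies between $\lambda_*$ and $\frac{N}{N-1}\lambda_*$.

Finally, we find the exact threshold below which first-order stationarity implies proximal stationarity. The example that proves sharpness also shows that [1, Theorem 4] needs an additional hypothesis on the reach.

### 1.3 Paper Organization

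Section 2 collects preliminaries. Section 3 states the assumptions, the threshold and the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats methods without restarts, and Section 6 concludes.

## 2. Preliminaries

**Notations.** Norms are Euclidean. We write $\mathcal P_X$ for the orthogonal projection onto the tangent space $T_X\mathcal M$, $d_{\mathcal M}$ for the geodesic distance, and $\mathrm{Exp}$ for the exponential map.

### 2.1 Riemannian Geometry

The geodesic curvature of $\mathcal M$ is at most $\kappa_g$ if every unit-speed geodesic $\omega$ satisfies $\|\omega''\|\le\kappa_g$. Taylor's formula then gives, for $v\in T_X\mathcal M$,
$$\|\mathrm{Exp}_X(v)-X\|\le\|v\|,\qquad \|\mathrm{Exp}_X(v)-X-v\|\le\tfrac{\kappa_g}{2}\|v\|^2.\tag{2}$$

The reach of $\mathcal M$ is at least $R$ if every point at distance less than $R$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. We use two known facts about compact submanifolds.

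- **(G1)** [10, Theorem 4.18] The reach is at least $R$ if and only if $\mathrm{dist}(Y-X,T_X\mathcal M)\le\|Y-X\|^2/(2R)$ for all $X,Y\in\mathcal M$.
- **(G2)** [11, Theorem 1] If the reach is at least $R$ and $\|X-Y\|<2R$, then $d_{\mathcal M}(X,Y)\le2R\arcsin\frac{\|X-Y\|}{2R}$.

### 2.2 Stationarity Measurements

A function $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly-convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Every $g\in\partial f(x)$ then satisfies $f(y)\ge f(x)+\langle g,y-x\rangle-\frac\rho2\|y-x\|^2$. For $X\in\mathcal M$, define
$$f_\lambda(X)=\min_{Y\in\mathcal M}\Big\{f(Y)+\frac{\|Y-X\|^2}{2\lambda}\Big\}.$$
Let $P_{\lambda f}(X)$ be the set of minimizers, and put $\mathcal C_\lambda(X)=\max_{P\in P_{\lambda f}(X)}\|P-X\|/\lambda$.

**Definition 1.** A point $X\in\mathcal M$ is *$\epsilon$-nearly stationary* if $\|P-X\|\le\lambda\epsilon$ for some $P\in P_{\lambda f}(X)$.

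This is the stationarity condition of [1], with $\epsilon^2$ in place of their $\epsilon$. Our upper bounds control the farthest proximal point and our lower bounds control the nearest, so the choice of a proximal point is immaterial.

If $f$ is $L$-Lipschitz, then
$$f(Y)+\frac{\|Y-X\|^2}{2\lambda}\le f(X)\quad\Longrightarrow\quad\|Y-X\|\le2\lambda L.\tag{3}$$
Also $f(X)-f_\lambda(X)\le L\|P-X\|-\|P-X\|^2/(2\lambda)$ for every $P\in P_{\lambda f}(X)$, so
$$0\le f(X)-f_\lambda(X)\le\min\big\{\tfrac12\lambda L^2,\ L\|P-X\|\big\}.\tag{4}$$

## 3. A Stochastic Subgradient Algorithm with Restarts

### 3.1 Problem Formulation

Fix $L>0$, $\rho\ge0$ and $0<\kappa_g\le1/R$. The last restriction loses nothing, since reach at least $R$ implies curvature at most $1/R$.

**Assumption 1.** $\mathcal M\subset\mathbb R^n$ is a compact connected smooth submanifold without boundary, known to all agents. Its geodesic curvature is at most $\kappa_g$ and its reach is at least $R$.

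**Assumption 2.** Each $f_i$ is $L$-Lipschitz and $\rho$-weakly-convex on $\mathbb R^n$.

Agent $i$ may query an oracle at any $x\in\mathbb R^n$. A *stochastic oracle* returns a fresh sample $G_i(x)$ with $\|G_i(x)\|\le L$ and $\mathbb EG_i(x)\in\partial f_i(x)$. An *exact oracle* returns $f_i(x)$ and one subgradient. The agents can sum their samples along a spanning tree of the network, which gives a stochastic oracle $G=\frac1N\sum_iG_i$ for $f$.

Put $\gamma=\rho+\kappa_gL$ and define
$$\Lambda(r)=\min_{0\le t\le1}\Big\{\frac{\rho t^2}{2}+\frac Lr\sqrt{1+(1-t)^2}\Big\},\qquad \lambda_*=\frac1{\max\{\gamma,\ \Lambda(\sqrt2R)\}}.\tag{5}$$
The function $\Lambda$ is continuous and decreasing, and $\Lambda(\sqrt2R)<L/R$. If $\rho=0$, then $\Lambda(r)=L/r$ and $\lambda_*=\min\{1/\kappa_g,\sqrt2R\}/L$.

### 3.2 The Algorithm Framework

Let $\lambda<\lambda_*$. Choose $r_1<\sqrt2R$ with $\Lambda(r_1)<1/\lambda$, and any $a\in(\sqrt2r_1,2R)$. Set
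$$m=\Big(\frac1\lambda-\gamma\Big)\frac{a^2}2,\qquad \eta=\min\Big\{\frac m{8a},\ \frac{r_1}2\Big(\frac1\lambda-\Lambda(r_1)\Big)\Big\},$$
$$\mu=\min\Big\{\frac\lambda2,\ \frac{2R-a}{3L},\ \frac m{4L^2}\Big\},\qquad h_0=\frac m{12L^2},\qquad S=\Big\lfloor\frac{2a^2}{h_0m}\Big\rfloor+1.$$
Below, $C$ denotes constants that depend only on $(L,\rho,\kappa_g,R,\lambda)$.

**Definition 2.** A point $Y\in\mathcal M$ is a *remote improvement* of $X$ if $\|Y-X\|\ge a$ and $f(Y)+\|Y-X\|^2/(2\lambda)\le f(X)$.

The basic update is the Riemannian subgradient step
$$X^+=\mathrm{Exp}_X(-h\,\mathcal P_XG).\tag{6}$$
It may miss remote improvements, so we add the following procedure.

**Restart test at $X$.** Every estimate in the test is an average of $B$ fresh samples.

1. Compute an estimate $\hat g$ of a subgradient at $X$. Take the line through $X$ parallel to $\hat g$, or any line through $X$ if $\hat g=0$. Let $\mathcal K$ be the set of points within distance $r_1$ of this line and within distance $2\lambda L$ of $X$.
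2. Choose a maximal subset of $\mathcal M\cap\mathcal K$ with pairwise distances at least $a$. From each of its points, take $S$ steps (6) with $h=h_0$ and estimated subgradients.
3. For every point $Z$ visited, estimate $f(Z)-f(X)$ from samples $\langle G(X+U(Z-X)),Z-X\rangle$, with $U$ uniform on $[0,1]$.
4. If the smallest estimate is at most $-3m/8$, return the corresponding $Z$. Otherwise return $X$.

**Algorithm 1.** The input is $X_0\in\mathcal M$ and an integer $K\ge4$. Put $q=K^{-1/2}$. For $k=0,\dots,K-1$, obtain $X_{k+1}$ as follows.

- With probability $1-q$, apply (6) to $X_k$ with $h=q$ and one sample.
- With probability $q$, run the restart test at $X_k$, with the batch size given by Lemma 5.

Output $X_{k_*}$, where $k_*$ is uniform on $\{0,\dots,K-1\}$.

## 4. Main Results

Assumptions 1 and 2 are in force in Sections 4.1 and 4.2. Lemmas 3–5 also assume $\lambda<\lambda_*$.

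### 4.1 Key Lemmas

The first lemma shows that curvature controls all pairs of points at ambient distance less than $2R$. Its proof is a classical comparison of a curve with a circle.

**Lemma 1.** If $X,Y\in\mathcal M$, $\|X-Y\|<2R$ and $g\in\partial f(X)$, then
$$f(Y)\ge f(X)+\langle\mathcal P_Xg,Y-X\rangle-\tfrac\gamma2\|Y-X\|^2.\tag{7}$$

*Proof.* By (G2), a unit-speed geodesic $\omega$ of length less than $\pi R\le\pi/\kappa_g$ joins $X$ to $Y$. Let $w$ be a unit normal at $X$. Put $c=X+w/\kappa_g$ and $u(s)=\|\omega(s)-c\|^2-\kappa_g^{-2}$. Then $u(0)=u'(0)=0$ and
$$u''\ge2-2\kappa_g\|\omega-c\|\ge1-\kappa_g^2\|\omega-c\|^2=-\kappa_g^2u.$$
For $s\le\pi/\kappa_g$, it follows that
$$u(s)=\kappa_g^{-1}\int_0^s\sin(\kappa_g(s-t))\,(u''+\kappa_g^2u)(t)\,dt\ge0.$$
At the endpoint this reads $\langle w,Y-X\rangle\le\frac{\kappa_g}2\|Y-X\|^2$. The normal component of $g$ has norm at most $L$, so (7) follows from weak convexity. ∎

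**Lemma 2.** Let $X,Y\in\mathcal M$ with $d=\|X-Y\|<2R$. If $g\in\partial f(X)$ and $\|G\|\le L$, then the step (6) satisfies
$$\|X^+-Y\|^2\le d^2+2h\big(f(Y)-f(X)+\tfrac\gamma2d^2\big)+2h\langle\mathcal P_X(G-g),Y-X\rangle+3h^2L^2.$$

*Proof.* With $v=-h\mathcal P_XG$, (2) gives $\|X^+-Y\|^2\le d^2+2\langle v,X-Y\rangle+(1+\kappa_gd)\|v\|^2$. Now use $\kappa_gd\le2$ and (7). ∎

**Lemma 3.** If $X$ has no remote improvement, then $\mathcal C_\lambda(X)\le3\,\mathcal C_\mu(X)/(1-\lambda\gamma)$.

*Proof.* Take $P\in P_{\lambda f}(X)$ and $Y\in P_{\mu f}(X)$, and write $e=\|P-X\|$ and $d=\|Y-X\|$. The hypothesis gives $e<a$, and (3) gives $d\le2\mu L$. Hence $\|P-Y\|<2R$.

Optimality of $Y$ provides $g\in\partial f(Y)$ with $\|\mathcal P_Yg\|\le d/\mu$. Optimality of $P$ and Lemma 1 then yield
$$\frac{e^2-d^2}{2\lambda}\le f(Y)-f(P)\le\frac d\mu(e+d)+\frac\gamma2(e+d)^2.$$
If $e+d>0$, division gives $e(1/\lambda-\gamma)\le d(2/\mu+\gamma+1/\lambda)\le3d/\mu$. The case $e+d=0$ is trivial. ∎

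The next lemma is the source of the function $\Lambda$ and of the factor $\sqrt2$.

**Lemma 4.** Consider the set $\mathcal K$ in the restart test.

(i) If $\|\hat g-g\|\le\eta$ for some $g\in\partial f(X)$, then $\mathcal K$ contains every remote improvement of $X$.

(ii) Put $\theta=\sqrt{a^2/2-r_1^2}$. A subset of $\mathcal K$ with pairwise distances at least $a$ has at most $J=\lceil4\lambda L/\theta\rceil\,a^2/\theta^2$ points.

*Proof.* (i) Let $Y$ be a remote improvement. By (3), $\|Y-X\|\le2\lambda L$. Suppose that the component of $Y-X$ orthogonal to the line has length at least $r_1$, and let $e$ be its unit direction. Let $t$ attain $\Lambda(r_1)$ and put $V=X+tr_1e$. Since $\langle\hat g,e\rangle=0$, weak convexity gives
$$f(V)\ge f(X)-\eta r_1-\tfrac12\rho t^2r_1^2.$$
Write $\|Y-X\|^2=2r_1^2x$, where $x\ge1$. Then
$$\|Y-V\|^2\le r_1^2\big(2x-1+(1-t)^2\big)\le r_1^2x^2\big(1+(1-t)^2\big).$$
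Using $f(Y)\ge f(V)-L\|Y-V\|$, we obtain
$$f(X)-f(Y)\le xr_1^2\Big(\Lambda(r_1)+\frac\eta{r_1}\Big)<\frac{xr_1^2}\lambda=\frac{\|Y-X\|^2}{2\lambda}.$$
This contradicts Definition 2.

(ii) Cut $\mathcal K$ perpendicularly to the line into $\lceil4\lambda L/\theta\rceil$ slices of thickness at most $\theta$. Each slice lies in a ball of squared radius $r_1^2+\theta^2/4$. If it contains $k$ of the points, Rankin's argument gives
$$k(k-1)a^2\le\sum_{i,j}\|Y_i-Y_j\|^2\le2k^2\big(r_1^2+\theta^2/4\big).$$
Thus $\frac32k\theta^2\le a^2$. ∎

**Lemma 5.** For $q\in(0,1)$, there is a batch size for which the restart test uses at most $C/q$ oracle calls per agent. Its output $Z$ always satisfies $f_\mu(Z)\le f_\mu(X)+C$. With probability at least $1-q$,
$$f_\mu(Z)\le f_\mu(X)-\frac m8\,\mathbf 1\{X\text{ has a remote improvement}\}.\tag{8}$$

*Proof.* All visited points lie within $2\lambda L+Sh_0L$ of $X$. Together with (4), this gives the unconditional bound.

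The samples in step 3 are unbiased. Indeed, $f$ is Lipschitz along the segment, and wherever its derivative along the segment exists, it equals $\langle g,Z-X\rangle$ for every subgradient $g$ at that point.

By Lemma 4(ii), the test forms at most $C$ estimates, each with conditional variance at most $C/B$. By Chebyshev's inequality and a union bound, a batch size $B=\lceil C/q\rceil$ ensures the following with probability at least $1-q$: every subgradient estimate has error at most $\eta$, and every difference estimate has error at most $m/8$. We work on this event.

If the test moves to a point $Z$, then $f(Z)\le f(X)-m/4$. By (4),
$$f_\mu(Z)\le f_\mu(X)+\tfrac12\mu L^2-m/4\le f_\mu(X)-m/8.$$
It remains to show that the test moves whenever $X$ has a remote improvement $Y$.

By Lemma 4(i) and maximality, one of the runs $Z_0,\dots,Z_S$ starts within distance $a$ of $Y$. Moreover, $f(Y)+\gamma a^2/2\le f(X)-m$. Suppose that $f(Z_s)>f(X)-m/2$ for all $s$, and put $d_s=\|Z_s-Y\|$. Whenever $d_s\le a$, Lemma 2 gives
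$$d_{s+1}^2\le d_s^2-h_0m+2h_0\eta a+3h_0^2L^2\le d_s^2-h_0m/2.$$
By induction, $d_S^2\le a^2-Sh_0m/2<0$, which is impossible. Hence some $Z_s$ satisfies $f(Z_s)-f(X)\le-m/2$, and its estimate is at most $-3m/8$. ∎

### 4.2 Convergence Below the Threshold

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\lambda<\lambda_*$. Let $\Delta=f(X_0)-\min_{\mathcal M}f$. With stochastic oracles, Algorithm 1 makes at most $CK$ calls per agent in expectation, and
$$\mathbb E\,\mathcal C_\lambda(X_{k_*})^2\le\frac{C(1+\Delta)}{\sqrt K}.$$
The constant $C$ depends only on $(L,\rho,\kappa_g,R,\lambda)$.

*Proof.* An iteration costs at most $1+q\cdot C/q$ calls in expectation.

We use the potential $f_\mu$, as in [2], [4]. Let $Y\in P_{\mu f}(X_k)$ attain $d=\|Y-X_k\|=\mu\,\mathcal C_\mu(X_k)$. Then $d<2R$, $f(Y)-f(X_k)\le-d^2/(2\mu)$ and $\gamma\le1/(2\mu)$. For a subgradient step, Lemma 2 gives
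$$\mathbb Ef_\mu(X_k^+)\le f(Y)+\frac{\mathbb E\|X_k^+-Y\|^2}{2\mu}\le f_\mu(X_k)-\frac q4\,\mathcal C_\mu(X_k)^2+\frac{3q^2L^2}{2\mu},$$
where the expectations are conditional on $X_k$.

Let $I_k$ be the indicator that $X_k$ has a remote improvement. Combining the last inequality with Lemma 5 and $q\le1/2$ yields
$$\mathbb E[f_\mu(X_{k+1})\mid X_k]\le f_\mu(X_k)-\frac q8\,\mathcal C_\mu(X_k)^2-\frac{qm}{16}I_k+Cq^2.$$
Summing over $k$ and using $Kq^2=1$, we obtain
$$\mathbb E\big[\mathcal C_\mu(X_{k_*})^2+I_{k_*}\big]\le C(1+\Delta)/\sqrt K.$$
Finally, Lemma 3 and (3) give $\mathcal C_\lambda(X_k)^2\le9(1-\lambda\gamma)^{-2}\mathcal C_\mu(X_k)^2+4L^2I_k$. ∎

**Remark 1.** For $\epsilon\le1$, Markov's inequality gives an $\epsilon$-nearly stationary point with probability $2/3$ within $C(1+\Delta)^2\epsilon^{-4}$ calls per agent.

Polynomially many broadcast bits also suffice. Each agent rounds its samples, without bias, to a grid of mesh $\zeta L/\sqrt n$. This replaces $L$ by $(1+\zeta)L$, which preserves $\lambda<\lambda_*$ for small fixed $\zeta$. Each agent draws its own $U$ in step 3, and one agent announces the branch choices and $k_*$. All agents can then compute the same iterates, using $\mathcal O(Nn\log n)$ bits per sample of $G$.

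### 4.3 Lower Bounds Above the Threshold

We first describe the costs. Fix $r>0$ and $s\in[0,L]$. For a unit vector $w$, define
$$\ell_w(y)=\sup_x\Big\{s\langle w,x-rw\rangle-\frac\rho2\|x-rw\|^2-L\|y-x\|\Big\}.$$
If $\rho=0$, then $\ell_w(y)=s\langle w,y-rw\rangle$. If $\rho>0$, completing the square gives
$$\ell_w(y)=\frac{s^2}{2\rho}-H\big(\|y-(r+s/\rho)w\|\big).$$
Here $H$ is the Huber function, equal to $\rho x^2/2$ for $x\le L/\rho$ and to $Lx-L^2/(2\rho)$ otherwise.

In both cases, $\ell_w$ is differentiable, $L$-Lipschitz and $\rho$-weakly-convex. For fixed $\|y\|$, it is nondecreasing in $\langle w,y\rangle$. On the sphere $\|y\|=r$ we can therefore write $\ell_w(y)=\psi(\langle w,y\rangle/r)$. The function $\psi$ is continuous, nondecreasing and independent of the dimension, and $\psi(1)=0$.

For a nonempty closed set $\Sigma$ of unit vectors, put
$$F_\Sigma(y)=\max_{w\in\Sigma}\ell_w(y).$$
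This function satisfies Assumption 2. Fix a unit vector $w_0$, and write $\hat y=y/\|y\|$, with $\hat y=w_0$ when $y=0$. If $\hat y\in\Sigma$, then
$$F_\Sigma(y)=\ell_{\hat y}(y),\qquad\nabla\ell_{\hat y}(y)\in\partial F_\Sigma(y).\tag{9}$$
Our exact oracle returns (9) whenever $\hat y\in\Sigma$. We call this the *default answer*. It does not depend on $\Sigma$.

The next two lemmas are proved in the Appendix. The first shows that these costs attain the bound used in Lemma 4. The second joins many parallel strands into one nearly flat curve.

**Lemma 6.** For every $r>0$, there is $s\in[0,L]$ such that $\psi(0)\le-r^2\Lambda(r)$.

**Lemma 7.** Let $p:\mathbb R\to\mathbb R^{n-2}$ be smooth and $2k$-periodic, where $k\ge2$ is an integer. Suppose that $\|p(t+2j)-p(t)\|>2R$ for all $t$ and all integers $j\not\equiv0\pmod k$. Then, for any $\kappa_g>0$ and all sufficiently large $D$, the closed curve
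$$\mathcal M=\{(D\cos\pi t,\ D\sin\pi t,\ p(t)):t\in\mathbb R\}$$
satisfies Assumption 1.

**Theorem 2.** Let $\lambda>\lambda_*$. There are positive constants $c,\epsilon_0,\Delta_0,n_0$, depending only on $(L,\rho,\kappa_g,R,\lambda)$, such that for each $n\ge n_0$ some $\mathcal M\subset\mathbb R^n$ satisfying Assumption 1 has the following property.

For every $N$ and every randomized algorithm making at most $e^{cn}$ oracle calls in total, there are costs satisfying Assumption 2, with exact oracles and $\max_{\mathcal M}f-\min_{\mathcal M}f\le\Delta_0$, on which the output is $\epsilon_0$-nearly stationary with probability at most $1/10$.

If $\lambda\Lambda(\sqrt2R)>1$, then $\mathcal M$ can be taken to be a closed curve.

*Proof.* All agents receive the same randomly chosen cost. By averaging over the algorithm's randomness, it suffices to treat deterministic algorithms. In each case we find a constant $\sigma>0$ such that the output $X$ satisfies $f(X)-f_\lambda(X)\ge\sigma$ with probability at least $9/10$. By (4), we can then take $\epsilon_0=\sigma/(2\lambda L)$. In both cases $\Delta_0=2Lr$ is admissible.

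**Case 1: $\lambda\Lambda(\sqrt2R)>1$.** For later use, we carry a parameter $\vartheta\in(0,1]$ with $\vartheta\lambda\Lambda(\sqrt2R)>1$. The present theorem needs only $\vartheta=1$.

Choose $r>\sqrt2R$ with $\vartheta\lambda\Lambda(r)>1$, and take $s$ from Lemma 6. Choose $\delta\in(0,1/4)$ so small that
$$2r^2(1-2\delta^2)>4R^2,\qquad\sigma:=(1-\vartheta)\psi(0)-\psi(2\delta)-\frac{r^2(1+2\delta^2)}\lambda>0.$$
This is possible because, at $\delta=0$, the last expression is at least $r^2(\vartheta\Lambda(r)-1/\lambda)>0$.

*The manifold.* For large $n$, there are unit vectors $e_0,\dots,e_{4b-1}\in\mathbb R^{n-2}$, all orthogonal to $w_0$, with
$$|\langle e_k,e_l\rangle|\le\delta^2/2\quad(k\ne l),\qquad b=\lceil e^{\delta^4n/32}\rceil.$$
Indeed, by Hoeffding's inequality, a pair of independent normalized sign vectors in $\mathbb R^{n-3}$ violates this bound with probability at most $2e^{-\delta^4(n-3)/8}$, so a union bound applies. Indices are read modulo $4b$.

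Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. For $t\in[k,k+1)$, let $p(t)$ be the vector of norm $r$ in the direction of
$$(1-\chi(t-k))\,e_k+\chi(t-k)\,e_{k+1}.$$
This combination has norm at least $1/2$. Hence $p(t)/r$ is a nonnegative combination of $e_k$ and $e_{k+1}$ whose coefficients sum to at most $2$. If $2j\not\equiv0\pmod{4b}$, then $p(t)$ and $p(t+2j)$ use disjoint pairs of vectors. Therefore
$$2r^2(1-2\delta^2)\le\|p(t+2j)-p(t)\|^2\le2r^2(1+2\delta^2).\tag{10}$$
Let $\mathcal M$ be the curve given by Lemma 7.

*The costs.* Give a point of $\mathcal M$ the *label* $j\in\{0,\dots,b-1\}$ if its parameter lies in $[4j-1,4j+3)$ modulo $4b$. Put $E_j=\{e_{4j},e_{4j+1},e_{4j+2}\}$. For a set $A$ of labels and $(z,y)\in\mathbb R^2\times\mathbb R^{n-2}$, define
$$\Sigma_A=\Big\{w:\ \|w\|=1,\ \langle w,e\rangle\le\delta\ \text{ for all }e\in\bigcup_{j\in A}E_j\Big\},\qquad f^A(z,y)=F_{\Sigma_A}(y).$$
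These costs have three properties on $\mathcal M$.

- (a) We have $\psi(0)\le f^A\le0$, because $w_0\in\Sigma_A$ and $w_0\perp p(t)$.
- (b) If the label of $X$ is not in $A$, then $f^A(X)=0$. Indeed, $p(t)$ then uses no vector of $\bigcup_{j\in A}E_j$. Its inner product with each of them is at most $\delta^2r$, so $p(t)/r\in\Sigma_A$.
- (c) If $j\in A$ and $Y$ has parameter $t'\in[4j,4j+2)$, then $f^A(Y)\le\psi(2\delta)$. Indeed, $\langle w,p(t')\rangle\le2\delta r$ for all $w\in\Sigma_A$.

Now let $f_i=f^{A_i}$. Suppose that a label $j$ belongs to every $A_i$, and that every other label belongs to at most $(1-\vartheta)N$ of these sets. We claim that
$$f(X)-f_\lambda(X)\ge\sigma\quad\text{for every }X\in\mathcal M\text{ whose label is not }j.\tag{11}$$
By (a) and (b), $f(X)\ge(1-\vartheta)\psi(0)$. Let $Y$ be the point whose parameter lies in $[4j,4j+2)$ and agrees with that of $X$ modulo $2$. The first two coordinates of $X$ and $Y$ coincide. Thus (c) and (10) give $f_\lambda(X)\le\psi(2\delta)+r^2(1+2\delta^2)/\lambda$, which proves (11).

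*The queries.* Take every $A_i=\{j\}$, with $j$ uniform. Suppose that a unit vector has inner product greater than $\delta$ with $u\ge1$ of the vectors $e_k$. The squared norm of their sum is then greater than $u^2\delta^2$ and at most $u+u^2\delta^2/2$. Hence $u<2/\delta^2$, and any fixed query receives the default answer for all but at most $2/\delta^2$ values of $j$.

Run the algorithm with default answers for at most $Q$ queries. This fixes a list of queries and an output, chosen arbitrarily if the run does not stop. For all but $2Q/\delta^2+1$ values of $j$, the true run coincides with this run and the output does not have label $j$. By (11), the success probability is at most $(2Q/\delta^2+1)/b$. This is at most $1/10$ when $Q\le e^{cn}$, for small $c$ and large $n$.

**Case 2: $\lambda\gamma>1$.** Let $\mathcal M$ be the sphere of radius $r=1/\kappa_g\ge R$ in $\mathbb R^n$. Choose $s\in[0,L)$ with $\lambda(\rho+s/r)>1$. Since $s<L$, for small $\alpha$ we have
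$$\psi(\cos\alpha)=-(\rho+s/r)\,r^2(1-\cos\alpha).$$
We can therefore fix $0<\alpha<\beta<\pi/2$ with
$$\sigma:=-\psi(\cos\alpha)-r^2(1-\cos\beta)/\lambda>0.$$

Let $\nu(\alpha)$ be the normalized measure of a spherical cap of angular radius $\alpha$. It is proportional to $\int_0^\alpha\sin^{n-2}t\,dt$. The ratio $\sin(\alpha t/\beta)/\sin t$ increases on $(0,\beta]$, because $t\cot t$ decreases. A change of variables gives
$$\nu(\alpha)/\nu(\beta)\le(\sin\alpha/\sin\beta)^{n-2}.$$

Draw $k=\lceil3/\nu(\beta)\rceil$ independent uniform unit vectors $c_j$. Let $\Sigma$ be the complement of the open $\alpha$-caps around them, and put $f=F_\Sigma$. Since $k\nu(\alpha)\le4(\sin\alpha/\sin\beta)^{n-2}$, the set $\Sigma$ is nonempty for large $n$. If $X\in\mathcal M$ has $\hat X\in\Sigma$ and lies within angle $\beta$ of some $c_j$, then $f(X)=0$ and $f(rc_j)\le\psi(\cos\alpha)$. Hence $f(X)-f_\lambda(X)\ge\sigma$.

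Again fix the queries and the output of the run with default answers. One of their directions falls outside $\Sigma$ with probability at most $(Q+1)k\nu(\alpha)$. No center lies within angle $\beta$ of the output with probability at most $e^{-3}$. The sum of these bounds is at most $1/10$ when $Q\le e^{cn}$, for small $c$ and large $n$. ∎

**Remark 2.** If $\lambda_*<\lambda<1/\gamma$, the order $e^{\Theta(n)}$ is exact for fixed small $\epsilon$. To see this, take any $a\in(0,2R)$ and $\eta=m/(8a)$, and replace $\mathcal K$ by the ball of radius $2\lambda L$ about $X$. A volume comparison gives $J\le(1+4\lambda L/a)^n$. The proofs of Lemma 5 and Theorem 1 then apply with a cost polynomial in $J$.

One might hope to avoid Theorem 2 by giving the agents stronger local tools, such as exact proximal steps. The next result allows each agent to know its whole cost and to compute without limit. Agents have private randomness and broadcast bits to everyone, and agent 1 produces the output.

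**Theorem 3.** Fix $N\ge2$ and suppose that $\lambda\Lambda(\sqrt2R)>N/(N-1)$. There are positive constants $c,\epsilon_0,\Delta_0$, independent of $n$, such that for all large $n$ some closed curve $\mathcal M\subset\mathbb R^n$ satisfying Assumption 1 has the following property.

Suppose that a protocol returns an $\epsilon_0$-nearly stationary point with probability at least $2/3$, for all costs satisfying Assumption 2 and $\max_{\mathcal M}f-\min_{\mathcal M}f\le\Delta_0$. Then it broadcasts at least $e^{cn}$ bits in the worst case.

*Proof.* We reduce from set disjointness. In that problem, $N$ players hold subsets $A_i$ of a set with $b$ elements. The subsets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. By [12, Theorem 1.2], distinguishing these cases with sufficiently small constant error requires $\Omega(b/N)$ broadcast bits.

Use the construction of Case 1 with $\vartheta=1-1/N$, and give agent $i$ the cost $f^{A_i}$. Run a protocol that uses at most $Q$ bits. Agent 1 then announces the label of its output, and every agent announces whether that label lies in its set. The players report an intersection if all answers are positive.

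If the sets are disjoint, they never report an intersection. If there is a common element, (11) shows that they report it with probability at least $2/3$. A constant number of repetitions makes the error as small as required. Thus $Q+N+\lceil\log_2b\rceil=\Omega(b/N)$, and $b$ is exponential in $n$. ∎

When $\Lambda(\sqrt2R)\ge\gamma$, Theorem 3 and Remark 1 place the communication threshold in $[\lambda_*,\frac N{N-1}\lambda_*]$. If no reach bound is imposed, no value of $\lambda$ remains tractable.

**Corollary 1.** There is a universal constant $c_0>0$ with the following property. For all $\kappa_g,\lambda,L>0$ and all large $n$, there is a closed curve in $\mathbb R^n$ of curvature at most $\kappa_g$ on which finding a $c_0L$-nearly stationary point with probability $2/3$ requires $e^{c_0n}$ exact oracle calls in the worst case. The hard costs are convex and $L$-Lipschitz, and vary by at most $\lambda L^2$ on the curve. For fixed $N\ge2$ and $n$ large in terms of $N$, the task also requires $e^{c_0n}$ bits.

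*Proof.* Rescale lengths and values so that $\lambda=L=1$. Apply Case 1 and the proof of Theorem 3 with $\rho=0$, $R=1/4$, $r=3/8$ and $\vartheta=1/2$. The curvature bound affects only the radius $D$ in Lemma 7. Hence $\delta$, $\sigma$ and the growth rate of $b$ are universal. ∎

## 5. Methods Without Restarts

Restarts are unnecessary below
$$\lambda_{\rm loc}=\frac1{\max\{\gamma,\ L/R\}}\le\lambda_*.$$
The inequality is strict whenever $\gamma<L/R$.

**Proposition 1.** (i) Suppose that Assumptions 1 and 2 hold and $\lambda<\lambda_{\rm loc}$. Every $X\in\mathcal M$ with $0\in\mathcal P_X\partial f(X)$ has $P_{\lambda f}(X)=\{X\}$. The bound of Theorem 1 holds when every iteration is a subgradient step.

(ii) If $\lambda>\lambda_{\rm loc}$, there is an instance satisfying Assumptions 1 and 2 with a local minimizer $X\notin P_{\lambda f}(X)$. If $\lambda L>R$, the cost can be linear, the manifold a closed curve in $\mathbb R^4$, and the local minimizer strict.

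*Proof.* (i) By (3), every proximal point lies within $2\lambda L<2R$ of $X$. Lemma 1 and $\lambda\gamma<1$ give the first claim. For the second, choose $a>2\lambda L$ in Section 3.2. Then no point has a remote improvement, and the proof of Theorem 1 applies with the restart branch removed.

(ii) If $\lambda\gamma>1$, use Case 2 of Theorem 2 with a single cap, and take $X$ at angle $\beta$ from its center. The cost is constant on $\mathcal M$ near $X$, but $f(X)-f_\lambda(X)\ge\sigma$.

If $\lambda L>R$, choose $R'>R$ and $\varphi\in(0,\pi/2)$ with $\lambda L\cos\varphi>R'$. By Lemma 7, the curve
$$X(t)=\big(D\cos\pi t,\ D\sin\pi t,\ R'\cos\tfrac{\pi t}2,\ R'\sin\tfrac{\pi t}2\big)$$
satisfies Assumption 1 for large $D$. Let $f(x)=L(x_3\cos\varphi-x_1\sin\varphi)$. At $t=0$, the function $f(X(t))$ has derivative zero and second derivative $\pi^2L(D\sin\varphi-\frac14R'\cos\varphi)$, which is positive for large $D$. So $X(0)$ is a strict local minimizer. Comparison with $X(2)$ gives
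$$f(X(0))-f_\lambda(X(0))\ge2R'\big(L\cos\varphi-R'/\lambda\big)>0.\qquad∎$$

**Remark 3.** Given any $\kappa_g,\lambda,L>0$, use the last example with $R'=\lambda L/2$, $\cos\varphi=3/4$ and a sufficiently small $R$. Give every agent the cost $f$ with exact models, and start Algorithm 1 of [1] with all agents at $X(0)$. The search directions and consensus gradients vanish, so the iterates never move. By (4), every proximal point $P$ satisfies $\|P-X(0)\|/\lambda\ge L/4$.

Consequently, [1, Theorem 4] does not hold under its curvature assumption alone. The normal inequality with Euclidean distance in [1, Lemma 3] is proved inside a geodesic ball. It is later applied to proximal points, which are known to be close only in the ambient space. This difficulty does not arise when the reach equals $1/\kappa_g$, as on a sphere. In general, Corollary 1 shows that changing the algorithm cannot restore a dimension-free guarantee for this stationarity measure.

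## 6. Conclusion

For Lipschitz weakly-convex costs on a known compact submanifold, the oracle complexity of proximal stationarity changes from dimension-free to exponential at the value $\lambda_*$ in (5). For convex costs on nearly flat manifolds, there are three ranges:

- Subgradient steps suffice when $\lambda L<R$.
- Subgradient steps can stall, but restarts succeed, when $R<\lambda L<\sqrt2R$.
- Every algorithm needs exponentially many oracle calls when $\lambda L>\sqrt2R$.

The boundary case $\lambda=\lambda_*$ and the exact communication threshold for fixed $N$ remain open. It would also be useful to identify manifolds on which the restart points can be computed cheaply.

## Appendix

### A. Proof of Lemma 6

Let $t$ attain $\Lambda(r)$. Put $s=L/\sqrt{1+(1-t)^2}$ and $u=(1-t)s$. If $\rho>0$, the minimizer $t$ is interior, and its optimality condition is $u=\rho tr$. If $\rho=0$, then $t=1$ and the same identity holds.

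Let $e\perp w$ be a unit vector. The vector $v=sw-ue$ has norm $L$, so $-L\|re-x\|\le\langle v,re-x\rangle$. Substituting $x=rw+z$ in the definition of $\ell_w$ gives
$$\psi(0)=\ell_w(re)\le-r(s+u)+\sup_z\Big\{\rho tr\langle e,z\rangle-\frac\rho2\|z\|^2\Big\}=-r(s+u)+\frac{\rho t^2r^2}2.$$
Finally,
$$r(s+u)=r\big(s+(1-t)u\big)+rtu=rL\sqrt{1+(1-t)^2}+\rho t^2r^2.$$
Hence $\psi(0)\le-r^2\Lambda(r)$. ∎

### B. Proof of Lemma 7

The separation hypothesis makes the parametrization injective modulo $2k$. Its speed is at least $\pi D$, and its acceleration is at most $\pi^2D+\mathcal O(1)$ as $D\to\infty$. Hence $\mathcal M$ is an embedded closed curve of curvature $\mathcal O(1/D)$.

We verify the inequality in (G1). It is automatic when $\|Y-X\|\ge2R$. Otherwise, write the parameters of $X$ and $Y$ as $t$ and $t+2j+\tau$, with $|\tau|\le1$. The first two coordinates give
$$\|Y-X\|\ge2D|\sin(\pi\tau/2)|\ge2D|\tau|,$$
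so $|\tau|<R/D$. By compactness, the strict separation hypothesis persists under sufficiently small shifts $\tau$. For large $D$, it therefore forces $j\equiv0\pmod k$. Taylor's formula now gives
$$\mathrm{dist}(Y-X,T_X\mathcal M)\le\tfrac12\big(\pi^2D+\mathcal O(1)\big)\tau^2\le\mathcal O(1/D)\,\|Y-X\|^2.$$
This is at most $\|Y-X\|^2/(2R)$ for large $D$. ∎
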